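# Threshold Sampling Is Nearly Bayes-Optimal for Top-$k$ Selection at Every Pool Size and Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian top-$k$ selection with $I$ items, a budget of $T$ samples, independent Gaussian priors and observations, and $k$ proportional to $I$. We show that the smallest achievable expected opportunity cost has order $I^3/T^2+I/T$. The threshold rule TEAk of Goldberger and Rudi attains this order for all pool sizes and budgets, without tuning and without knowing the budget. When $I\ll T\ll I^2$, we determine the value of the dynamic program exactly to first order, in terms of Chernoff's sequential test, and give a two-stage policy that attains it. We also show that the usual asymptotic criterion can rank algorithms in the wrong order. Rules that balance pairwise large-deviation rates incur an opportunity cost proportional to $I$ for all budgets up to $I^{2-\varepsilon}$, and so do worse than equal allocation.

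## 1. Introduction

A decision maker must choose $k$ out of $I$ items whose qualities can be learned only through noisy samples. Given a prior and a sampling budget, the policy that minimizes expected opportunity cost (EOC) solves a dynamic program. This program is too large to solve, so the ranking and selection literature designs simpler rules. These rules are usually judged by the exponential rate at which their error decays on a fixed instance (Glynn and Juneja 2004, Russo 2020).

Goldberger and Rudi (2026) propose such a rule, TEAk, which compares every item with one common threshold. They prove that a version of it achieves at least half of the optimal posterior exponent. In their simulations, however, TEAk matches or beats rules designed to achieve the full exponent, and its advantage is greatest when $I$ and $k$ are large. The simulations average over random instances, which the exponent does not describe. This leaves two questions: what is the value of the dynamic program, and how close does TEAk come to it?

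Earlier work on these questions falls into three groups. The first keeps the number of items fixed and lets the budget grow. Chen and Ryzhov (2023) and Zhang et al. (2023) give sequential rules that learn the allocation with the best large-deviation rate. Li and Wan (2026) show that attaining this allocation can be incompatible with exponential decay of the frequentist error. For Bernoulli samples and $k=1$, Komiyama et al. (2024) show that the prior-averaged opportunity cost decays like $1/T$.

The second group compares means with a *known* threshold. Chernoff (1961, 1965) studies the Bayes sequential test for the sign of one Gaussian mean, and Bickel and Yahav (1972) study its role as a diffusion limit. Chick and Frazier (2012) build selection procedures from its stopping boundary. Xie and Frazier (2013) derive Bayes-optimal policies for comparing many items with a known standard. Tao et al. (2019) and Ouhamma et al. (2021) give frequentist guarantees for known-threshold index rules. Their indices contain a logarithmic term similar to the one implicit in TEAk.

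The third group allows many items and an unknown boundary. Guha and Munagala (2007) and Guha (2026) approximate the optimal expected *value* of the selected item within a constant factor, which gives no multiplicative bound on opportunity cost. Li et al. (2025) analyze greedy selection of one item from a large pool through boundary crossings. The closest result to ours is by Chen et al. (2017). For bounded rewards, evenly spread means, and $k$ proportional to $I$, their elimination algorithm reaches opportunity cost $\varepsilon k$ with constant probability using $O(I\varepsilon^{-1/2}\log(1/\varepsilon))$ samples. This corresponds to an upper bound of $I^3/T^2$, up to logarithms.

**Our approach.** We show that in every round one of two things happens. Either TEAk's largest marginal gain is small, which certifies a small posterior EOC, or the sampled item is likely to be near the true top-$k$ boundary. The second case can occur only a limited number of times. Charging samples to items near the boundary is familiar from confidence-bound methods (Kalyanakrishnan et al. 2012). Here it is done under the posterior, which handles the moving threshold and loses no logarithms. For lower bounds we use a standard Lagrangian relaxation of the budget, and reveal all means but one.

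**Results and theoretical guarantees.** First, TEAk is within a constant factor of the Bayes-optimal policy, uniformly in the pool size and the budget (Theorem 1). Second, we find the optimal EOC with its exact leading constant throughout the range $I\ll T\ll I^2$ (Theorem 2). Third, rules that always sample from a nearly hardest pair can be worse than optimal by a factor almost as large as $I^2$ (Theorem 3).

Section 2 states the model, §3 analyzes the threshold bound along a run of TEAk, §4 gives the guarantees, and §5 concludes. Proofs are in the appendices.

## 2. Model and objective

Item $i$ has an unknown mean $\theta_i\sim N(m_i,v_i)$, with prior density $f_i$. Given $\theta_i$, its observations are i.i.d. $N(\theta_i,\sigma_i^2)$ with $\sigma_i^2$ known. Items are independent. A sampling rule takes $n_0\ge0$ warm-up samples of every item and then samples in rounds with pre-specified batch sizes. We write $T$ for the total number of samples, including the warm-up.

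**Assumption 1 (Bounded Gaussian model).** For some $\Lambda\ge2$, all items satisfy $|m_i|\le\Lambda$ and $v_i,\sigma_i^2\in[1/\Lambda,\Lambda]$, and $\min(k,I-k)\ge I/\Lambda$. The warm-up size $n_0$ and all batch sizes are at most $\Lambda$.

Assumption 1 holds throughout. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Lambda$, and $x\asymp y$ means $cy\le x\le Cy$.

Let $S_k(\mathbf x)$ index the $k$ largest entries of $\mathbf x$, and let $x_{[1]}\ge\dots\ge x_{[I]}$ be the ordered entries. The opportunity cost of a set $S$ of size $k$ is
$$\mathrm{OC}(S)=\sum_{i\in S_k(\boldsymbol\theta)}\theta_i-\sum_{i\in S}\theta_i .$$
The *risk* $R^\pi(T)$ of a policy $\pi$ is the expected opportunity cost of its selection, averaged over the prior and the data. The value of the dynamic program is $R^*(T)=\inf_\pi R^\pi(T)$, where the infimum is over all fully sequential randomized policies that take at most $T$ samples.

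Let $\mathcal H_t$ be the history at the start of round $t$, with conditional expectation $\mathbb E_t$. At that point item $i$ has $N_i(t)$ samples and posterior $N(\mu_i(t),s_i^2(t))$. The selection $S_k(\boldsymbol\mu(t))$ minimizes the posterior EOC, and all our policies end with this selection.

We next recall the threshold bound. Let $\nu(q)=|\{i:\theta_i>q\}|$. Let $\ell_i(S,q)$ equal $(q-\theta_i)^+$ if $i\in S$ and $(\theta_i-q)^+$ otherwise, and put $G_t(q)=\sum_i\mathbb E_t\,\ell_i(S_k(\boldsymbol\mu(t)),q)$. The proof of Goldberger and Rudi (2026, Lemma 1) shows that, whenever $|S|=k$,
$$\mathrm{OC}(S)\le\sum_i\ell_i(S,q),\qquad G_t'(q)=k-\mathbb E_t\nu(q).\tag{1}$$
The threshold $q^*(t)$ is the solution of $\mathbb E_t\nu(q)=k$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi(z)=\phi(z)-z\Phi(-z)$. In round $t$, TEAk chooses the batch $(d_1,\dots,d_I)$ that minimizes
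$$\sum_i s_i(t,d_i)\,\psi\!\left(\frac{|\mu_i(t)-q^*(t)|}{s_i(t,d_i)}\right),\qquad s_i(t,d)=\big(s_i^{-2}(t)+d/\sigma_i^2\big)^{-1/2}.\tag{2}$$
The batch is built greedily, which is exact (Goldberger and Rudi 2026, Proposition 2). Let $D_i(t)$ be the decrease in the $i$th term when $d_i$ goes from $0$ to $1$. The first item chosen maximizes $D_i(t)$, and we call it the *leader* of the round.

## 3. Controlling the risk via the threshold bound

The following heuristic guides the analysis. An item with $n$ samples whose posterior mean is $z$ standard deviations from the threshold has $D_i\approx n^{-3/2}\phi(z)$. To push all marginal gains below $\delta^3$, TEAk therefore samples an item until
$$z^2\gtrsim3\log\frac1{\delta^2n}.$$
This is also the leading term of Chernoff's (1965) optimal boundary at small sample sizes. About $I\delta$ items then receive $\delta^{-2}$ samples each and contribute a loss of $\delta$ each. This suggests $T\approx I/\delta$ and a risk of $I\delta^2\approx I^3/T^2$. The difficulty is that the threshold depends on the data and moves in every round.

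### 3.1. A single round

Fix a round and suppress $t$. Write $n_j=N_j+1$, $n_+=\sum_jn_j$, and $z_j=|\mu_j-q^*|/s_j$.

**Lemma 1 (What the largest marginal gain controls).** *Let $i$ be the leader, let $\delta>0$, and let $\eta\in(0,1]$.*

*(i) If $D_i\le\delta^3$, then $G_t(q^*)\le C\delta^3\big(n_++I\log^+(1/\delta)\big)$.*

*(ii) The posterior variance of $\nu(q^*)$ is at most $CD_i^{2/3}n_+$, and hence at most $Cn_+/n_i$.*

*(iii) If $D_i>\delta^3$, then $n_i\le C_1/\delta^2$ and $s_i(1+z_i)^4\le C\delta^{-1/2}n_i^{-3/4}$.*

*(iv) If $n_i\ge\eta n_+$, then some $j\ne i$ satisfies $s_j(1+z_j)\le C_\eta\, s_i(1+z_i)^4$.*

Part (i) turns a small marginal gain into a bound on EOC. Part (ii) says that the rank of the threshold among the true means is close to $k$, and part (iii) says that the leader is close to the threshold. Part (iv) prevents TEAk from spending its budget on one isolated item: a heavily sampled leader always has a *partner* near the threshold.

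### 3.2. Counting rounds

Call a point $q$ *$J$-central* if $|\nu(q)-k|\le J$. Fix an integer $L\ge2$. Let $M(r)$ be the largest integer $h\ge1$ such that $\theta_{[a]}-\theta_{[a+h]}\le r$ for some $a$ with $|a-k|\le Lh$. Set $M(r)=0$ if there is no such $h$.

**Lemma 2 (Crowding near the boundary).**

*(i) For each integer $p\ge1$, $\mathbb E M(r)^p\le C_{L,p}\,\big(Ir+(Ir)^p\big)$.*

*(ii) For each integer $J\ge1$, at most $6J+2M(r)$ of the means lie within $r$ of some $J$-central point.*

*(iii) If two means lie within $r/2$ of the same $(L-1)$-central point, then $M(r)\ge1$.*

Together, Lemmas 1 and 2 show that the largest marginal gain is unlikely to stay high for long.

**Lemma 3 (A window of rounds).** *There are a constant $c_1>0$ and random variables $H_\delta\ge0$, $\delta>0$, with*
$$\mathbb EH_\delta\le CI/\delta,\qquad \mathbb EH_\delta^8\le C\big((I/\delta)^8+I\delta^{-15}\big),$$
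*for which the following holds. Fix $w$ consecutive rounds in which $n_+\le\bar n$, and suppose that $\bar n\le9\Lambda w$ or $\bar n\le c_1\delta^2w^2$. Let $F$ be an event determined at the start of these rounds, and let $F'$ be the part of $F$ on which $\max_iD_i>\delta^3$ in all of them. Then, for $p\in\{1,8\}$,*
$$\mathbb P(F')\le\tfrac1{32}\mathbb P(F)+C\,\mathbb E(H_\delta/w)^p .$$

Applying Lemma 3 to a sequence of windows gives a round in which the threshold bound is small.

**Proposition 1 (A good stopping round).** *Run TEAk with budget $T\ge3200\Lambda^2I$, and let $\delta_0=C_2(I/T+T^{-1/2})$ for a suitable constant $C_2\ge1$. There are a stopping round $\tau$ within the budget and an $\mathcal H_\tau$-measurable level $\hat\delta$ such that:*

*(i) $G_\tau(q^*(\tau))\le CT\hat\delta^3$, and the posterior variance of $\nu(q^*(\tau))$ is at most $CT\hat\delta^2$;*

*(ii) $T\,\mathbb E\hat\delta^3\le CI\delta_0^2$;*

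*(iii) $\mathbb P(\hat\delta\ge2^j\delta_0)\le C16^{-j}$ for all integers $j\ge0$.*

## 4. Theoretical guarantees

### 4.1. The risk of TEAk

**Theorem 1 (Uniform near-optimality of TEAk).** *For every $I\ge2$ and every budget $T\ge\max(1,n_0)\,I$,*
$$c\left(\frac{I^3}{T^2}+\frac IT\right)\le R^*(T)\le R^{\mathrm{TEAk}}(T)\le C\left(\frac{I^3}{T^2}+\frac IT\right).$$
*Consequently, $R^{\mathrm{TEAk}}(T)\le C'R^*(T)$ and $R^{\mathrm{TEAk}}(C'T)\le R^*(T)$ for an integer $C'$ that depends only on $\Lambda$.*

Thus TEAk, given a constant multiple of the budget, does at least as well as the exact solution of the dynamic program. Since (2) does not involve $T$, a single run has this property at every budget. The upper bound on TEAk's risk does not use the restriction on $k$.

The optimal risk changes form at $T\asymp I^2$. Below this budget many items remain in contention at the end, and the risk falls like $T^{-2}$. Above it, the risk falls like $T^{-1}$, as it does for a fixed number of items. TEAk also has the optimal order for the probability of incorrect selection.

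**Corollary 1 (Incorrect selection).** *In the setting of Theorem 1, every policy selects a set other than $S_k(\boldsymbol\theta)$ with probability at least $c\min(1,I/\sqrt T)$. TEAk does so with probability at most $C\min(1,I/\sqrt T)$.*

### 4.2. The optimal constant

Let $X(t)=ut+B(t)$, where $B$ is a standard Brownian motion. A *test* is a possibly randomized stopping time $\zeta$ together with a guess of the sign of $u$. Let $e(u)$ be its probability of guessing wrongly. Define
$$K_a=\inf_{\text{tests}}\int_{-a}^{a}\big(|u|e(u)+\mathbb E_u\zeta\big)\,du,\qquad K=K_\infty.\tag{3}$$
The universal constant $K$ is the risk of Chernoff's problem under a flat prior. Chernoff and Petkau (1986) give numerical methods for problems of this kind.

**Lemma 4 (Chernoff's constant).** *We have $0<K_1\le K<\infty$ and $K_a\to K$ as $a\to\infty$. For every $\varepsilon>0$ there is a test with $0<\zeta\le C_\varepsilon$, with $e$ even and $|u|e(u)$ bounded, such that $\alpha=\int|u|e(u)\,du$ and $\beta=\int\mathbb E_u\zeta\,du$ satisfy $\alpha+\beta\le K+\varepsilon$.*

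Given a threshold $q$ and a price $\lambda>0$, we apply a test to item $i$ as follows. Put $\delta_i=(\lambda\sigma_i^2)^{1/3}$ and, from observations $Y_1,Y_2,\dots$ of the item, form
$$X\!\left(n\delta_i^2/\sigma_i^2\right)=\frac{\delta_i}{\sigma_i^2}\sum_{l\le n}(Y_l-q).\tag{4}$$
Interpolating with independent Brownian bridges gives a Brownian motion with drift $u_i=(\theta_i-q)/\delta_i$. The test uses $\lceil\sigma_i^2\zeta/\delta_i^2\rceil$ observations.

Let $q_0$ solve $\sum_i\mathbb P(\theta_i>q_0)=k$ under the prior, and set
$$\rho=\sum_{i=1}^I\sigma_i^{4/3}f_i(q_0).$$
Assumption 1 gives $|q_0|\le C$, and so $\rho\asymp I$.

**Algorithm 1 (TEAk followed by sequential tests).** Fix $\varepsilon\in(0,1/3)$ and the corresponding test from Lemma 4.

1. Run TEAk with budget $\lfloor\varepsilon T\rfloor$, and stop at the round $\tau$ of Proposition 1.
2. Round $q^*(\tau)$ to the nearest multiple $\hat q$ of $T^{-1/2}$.
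3. Choose $\lambda$ so that $\lambda^{-1/3}\rho\beta=(1-3\varepsilon)T$. Test the items in turn against $\hat q$ with fresh samples, until all tests finish or the budget runs out.
4. Select the $k$ items with the largest posterior means.

**Theorem 2 (Value of the dynamic program).** *Consider any sequence of instances with $T/I\to\infty$ and $T/I^2\to0$.*

*(i) The optimal risk satisfies*
$$R^*(T)=(1+o(1))\,\frac{4K^3}{27\,T^2}\left(\sum_{i=1}^I\sigma_i^{4/3}f_i(q_0)\right)^{3}.\tag{5}$$

*(ii) The risk of Algorithm 1 is at most $\big((1+\varepsilon/K)^3(1-3\varepsilon)^{-2}+o(1)\big)R^*(T)$.*

Part (i) says that the priors, the noise levels, and $k$ affect the leading term only through the single number $\rho$. Part (ii) says that an arbitrarily small share of the budget is enough to learn the threshold. After that, the $I$-item problem separates into $I$ copies of Chernoff's problem.

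### 4.3. Relation to large-deviation rules

For $i\in S_k(\boldsymbol\mu)$ and $j\notin S_k(\boldsymbol\mu)$, let
$$Z_{ij}=\frac{\mu_i-\mu_j}{(s_i^2+s_j^2)^{1/2}}.$$
On a fixed instance, the posterior error exponent is governed by the smallest $Z_{ij}$. A natural way to optimize the exponent is therefore to sample from a pair that attains this minimum.

Call a rule *pair-balancing with slack $\omega\ge1$* if $n_0\ge1$, every item sampled after the warm-up belongs to a pair with $Z_{ij}\le\omega(1+\min_{i',j'}Z_{i'j'})$, and the rule finally selects $S_k(\boldsymbol\mu)$. The choice within a pair is arbitrary.

AOAm (Zhang et al. 2023) with known variances is such a rule. It samples the item whose variance reduction most increases the smallest $Z_{ij}$. After the warm-up the minimizing pair is almost surely unique, so this item belongs to it.

**Theorem 3 (Failure of pair balancing).** *Fix $\varepsilon\in(0,1)$ and $\omega\ge1$. There are $c'>0$ and $I'$, depending only on $\varepsilon$, $\omega$ and $\Lambda$, such that every pair-balancing rule with slack $\omega$ has risk at least $c'I$ whenever $I\ge I'$ and $n_0I\le T\le I^{2-\varepsilon}$.*

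In a large pool, some pair always remains unresolved. The rule then never returns to good items whose first observations were poor.

Equal allocation has risk $o(I)$ as soon as $T/I\to\infty$, because $\mathrm{OC}(S_k(\boldsymbol\mu))\le\sum_i|\theta_i-\mu_i|$. It therefore eventually beats every pair-balancing rule in this range. The table summarizes the comparison at $T=I^\gamma$ with $1<\gamma<2$. Its third row is proved in Appendix B.2.

| Policy | Risk |
|---|---|
| Bayes-optimal | $\Theta(I^{3-2\gamma})$, with the constant in (5) |
| TEAk | $\Theta(I^{3-2\gamma})$ |
| Any nonadaptive allocation | $\Omega(I^{2-\gamma})$ |
| Any pair-balancing rule | $\Theta(I)$ |

## 5. Discussion

For the prior-averaged opportunity cost, TEAk is within a constant factor of optimal at every pool size and budget. Rules that pursue the fixed-instance exponent by balancing pairs can lose a polynomial factor. The exponent alone is therefore not a reliable guide to designing rules for large pools.

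These results cover Gaussian models with bounded batches, and the lower bounds require $k$ to be proportional to $I$. We have not optimized the constants in Theorem 1. The constant in Theorem 3 is small, so that theorem describes scaling and does not predict performance at a particular pool size. We do not determine the leading constant of TEAk itself, or that of $R^*$ when $T\asymp I^2$.

## Appendix A. Proofs for §3

**Proof of Lemma 1.** Let $s_j'=s_j(t,1)$. Assumption 1 gives $s_j\asymp n_j^{-1/2}$ and $s_j-s_j'\asymp s_j/n_j$. The derivative of $x\psi(d/x)$ in $x$ is $\phi(d/x)$, so
$$D_j=\int_{s_j'}^{s_j}\phi(z_js_j/x)\,dx.$$
The integrand is at most $\phi(z_j)$. It is at least $c\phi(z_j)$ when $x\ge s_j\big(1-c/(n_j+z_j^2)\big)$. Hence
$$c\,\frac{n_j^{-3/2}\phi(z_j)}{(1+z_j)^2}\le c\,\frac{s_j\phi(z_j)}{n_j+z_j^2}\le D_j\le Cn_j^{-3/2}\phi(z_j).\tag{6}$$
Write $\pi_j=\mathbb P_t(\theta_j>q^*)$ and $p_j=\min(\pi_j,1-\pi_j)$. Then $\sum_j\pi_j=k$ and $p_j=\Phi(-z_j)\asymp\phi(z_j)/(1+z_j)$.

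(i) The sum of the $k$ largest posterior means is at least $\sum_j\pi_j\mu_j$. Therefore
$$G_t(q^*)\le\sum_j\big[\mathbb E_t(\theta_j-q^*)^++\pi_j(q^*-\mu_j)\big]=\sum_j\mathbb E_t\big[(\theta_j-\mu_j)\mathbf 1\{\theta_j>q^*\}\big]=\sum_js_j\phi(z_j).$$
If $z_j^2\le6\log^+(1/\delta)$, then (6) bounds the $j$th term by $C\delta^3(n_j+\log^+(1/\delta))$. Otherwise $\phi(z_j)\le\delta^3$, and the term is at most $C\delta^3$.

(ii) Since $p_j^{3/2}\le C\phi(z_j)/(1+z_j)^2$, (6) gives $p_j\le Cn_jD_j^{2/3}\le Cn_jD_i^{2/3}$. The variance is at most $\sum_jp_j$. The second bound follows from $D_i\le Cn_i^{-3/2}$.

(iii) By (6), $\phi(z_i)\ge c(\delta^2n_i)^{3/2}$. This bounds $n_i$, and it gives $(1+z_i)^4\le C\phi(z_i)^{-1/6}\le C(\delta^2n_i)^{-1/4}$.

(iv) The distance from $\pi_j$ to the nearest integer is $p_j$, and $\sum_j\pi_j$ is an integer. Hence $p_i\le\sum_{j\ne i}p_j$. Put $x_j=\phi(z_j)/\phi(z_i)$ and $y_j=n_j/n_i$. Then $\sum_{j\ne i}x_j\ge c/(1+z_i)$, while $\sum_{j\neq i}y_j\le1/\eta$. Some $j\ne i$ therefore satisfies
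$$\frac{c\eta\,y_j}{1+z_i}\le x_j\le C(1+z_j)^2y_j^{3/2},$$
where the upper bound follows from $D_j\le D_i$ and (6). These two inequalities give
$$y_j^{1/2}\ge\frac{c\eta}{(1+z_i)(1+z_j)^2},\qquad e^{(z_i^2-z_j^2)/2}=x_j\ge\frac{c\eta^3}{(1+z_i)^3(1+z_j)^4}.$$
The second forces $1+z_j\le C_\eta(1+z_i)$. The first then gives $s_j\le Cs_iy_j^{-1/2}\le C_\eta s_i(1+z_i)^3$. ∎

**Proof of Lemma 2.** (i) If $\theta_{[a]}-\theta_{[a+h]}\le r$, then some $h$ means lie in $[x,x+r]$, where $x$ is the $a$th largest of the other $I-h$ means. The means are independent with bounded densities, so this has probability at most $\binom Ih(Cr)^h\le(C'Ir/h)^h$. There are at most $3Lh$ choices of $a$. For $h\ge2C'Ir$ we obtain $\mathbb P(M(r)=h)\le3LC'Ir\,2^{1-h}$. Smaller values of $h$ contribute at most $(2C'Ir)^p$ to the moment.

(ii) Suppose $\theta_{[a]}$ is within $r$ of a $J$-central point $q$, and $a=k-J-h$ with $h\ge J$. Since $\theta_{[k-J]}>q$, we have $\theta_{[a]}-\theta_{[a+h]}\le r$. Also $|a-k|\le2h$, so $h\le M(r)$. If instead $a=k+J+1+h$ with $h\ge J$, then $\theta_{[k+J+1]}\le q$ gives $h\le M(r)$ in the same way. Thus
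$$k-2J-M(r)\le a\le k+2J+M(r)+1,$$
which leaves at most $6J+2M(r)$ ranks.

(iii) The means within $r/2$ of the point $q$ occupy a block of at least two consecutive ranks. This block contains $\nu(q)$ or $\nu(q)+1$. It therefore contains ranks $a,a+1$ with $|a-\nu(q)|\le1$, and then $|a-k|\le L$. ∎

**Proof of Lemma 3.** Call a round of the window *active* if its leader $i$ has $D_i>\delta^3$, and write $n=n_i$. By Lemma 1(ii) and Chebyshev's inequality, $q^*$ is $J_n$-central with posterior probability at least $5/6$, for a deterministic integer $J_n$ with $1\le J_n\le C_3\sqrt{\bar n/n}$.

Set $\eta=(1536\,C_3)^{-2}$ and $c_1=\eta/C_1$. Call an active round *light* if $n\le\eta w^2/\bar n$, and *heavy* otherwise. Note that $w\le\bar n$.

If $\bar n\le c_1\delta^2w^2$, Lemma 1(iii) shows that no round is heavy. If $\bar n\le9\Lambda w$, a heavy round has $n\ge\eta'\bar n$, where $\eta'=\eta/(9\Lambda)^2$. Its leader then has a partner by Lemma 1(iv), and $J_n\le L-1$ for a constant $L$, which we use in the definition of $M$. At most $1/\eta'$ different items lead heavy rounds, because sample counts never decrease and sum to at most $\bar n$.

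Let $r_n=C_4\delta^{-1/2}n^{-3/4}$. By Lemma 1(iii) and (iv), we can choose $C_4$ so that $s_j(z_j+3)\le r_n/2$ for the leader and, in a heavy round, for its partner. Call an active round *good* if $q^*$ is $J_n$-central and the true means of these one or two items are within $r_n/2$ of $q^*$. Given the history, an active round is good with probability at least $1-1/6-2/9>1/2$. If $Y$ counts the good rounds, then
$$\tfrac w2\,\mathbb P(F')\le\mathbb E[Y\mathbf 1_F].$$

We now bound $Y$ on every sample path. Define $H_\delta=\sum_{n\le C_1/\delta^2}M(r_n)$. The leader always receives a sample, so each pair $(i,n)$ occurs in at most one round. For a given $n$, Lemma 2(ii) allows at most $6J_n+2M(r_n)$ good light rounds, and Lemma 2(iii) allows at most $M(r_n)/\eta'$ good heavy rounds. Moreover,
$$\sum_{n\le\eta w^2/\bar n}6J_n\le12\,C_3\sqrt\eta\,w=\frac w{128}.$$
Hence $Y\le w/128+CH_\delta\le w/64+Cw(H_\delta/w)^p$, which gives the stated inequality.

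Finally, $\sum_{n\le C_1/\delta^2}r_n\le C/\delta$ and $\sum_{n\le C_1/\delta^2}r_n^{1/8}\le C\delta^{-15/8}$. The moment bounds follow from Lemma 2(i) and Minkowski's inequality. ∎

**Proof of Proposition 1.** Let $m=\lceil\log_2(T/I)\rceil$. Starting from the first round, form consecutive windows $j=-m,\dots,m$, where window $j$ has
$$w_j=\left\lceil\frac{T\,2^{-|j|/2}}{40\Lambda}\right\rceil$$
rounds. The quantity being rounded is at least $I$. The lengths sum to less than $T/(2\Lambda)$, so the windows fit within the budget.

Assign the level $2^j\delta_0$ to window $j$. Let $\tau$ be the first round in which $\max_iD_i$ is at most the cube of the current level, and let $\hat\delta$ be that level. The last level is at least $C_2$ and the $D_i$ are bounded, so $\tau$ exists when $C_2$ is large.

All levels are at least $I^2/(2T^2)$, so $I\log^+(1/\hat\delta)\le CT$. Also $n_+\le2T$. Part (i) now follows from Lemma 1(i) and (ii).

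In a window $j\le0$ we have $n_+\le(\Lambda+1)I+\Lambda\sum_{l\le j}w_l\le9\Lambda w_j$. In a window $j>0$ we have $n_+\le2T\le c_1(2^j\delta_0)^2w_j^2$ when $C_2$ is large. Lemma 3 therefore applies to every window. We use it with $p=1$ for $j\le0$ and with $p=8$ for $j>0$.

Let $P_j=\mathbb P(\hat\delta\ge2^j\delta_0)$ and $\kappa=I/(\delta_0T)\le1$. Then
$$P_{j+1}\le\frac{P_j}{32}+\xi_j,\qquad \xi_j=\begin{cases}C\kappa\,2^{3|j|/2},&j\le0,\\ C\kappa\,16^{-j},&j>0.\end{cases}\tag{7}$$
Indeed, for $j>0$ the two terms of the eighth moment contribute at most $C\kappa^82^{-4j}$ and $C\kappa(\delta_0^2T)^{-7}2^{-11j}$, and $\delta_0^2T\ge1$.

Part (iii) follows from (7) by induction. For part (ii), multiply (7) by $8^{j+1}$ and sum, using $P_{-m}=1$:
$$\tfrac34\sum_j8^jP_j\le8^{-m}+8\sum_j8^j\xi_j\le C\kappa .$$
Here we used $8^{-m}\le I/T\le C\kappa$. Thus $T\,\mathbb E\hat\delta^3\le CT\kappa\delta_0^3=CI\delta_0^2$. ∎

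## Appendix B. Proofs for §4

We use two classical facts. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $E$ (Tsybakov 2009, Lemma 2.6). The Kolmogorov–Rogozin inequality implies that a sum of independent Bernoulli variables with total variance $v$ takes no value with probability greater than $C/\sqrt v$ (Rogozin 1961).

### B.1. Chernoff's constant

**Proof of Lemma 4.** The divergence between the laws of the stopped process under $u$ and $-u$ is $2u^2\mathbb E_u\zeta$. For $u\in[1/2,1]$, the Bretagnolle–Huber inequality gives
$$u\big(e(u)+e(-u)\big)+\mathbb E_u\zeta\ge\tfrac14e^{-2\mathbb E_u\zeta}+\mathbb E_u\zeta\ge\tfrac14.$$
Thus $K_1\ge1/8$. For finite $a$, the value $K_a$ is finite, nondecreasing in $a$, and at most $K$.

Take a test whose risk on $[-a,a]$ is at most $K_a+\varepsilon/4$. Symmetrize it: with probability $1/2$, apply it to $-X$ and reverse its answer. If it has not stopped by time $t_1$, stop and report the sign of $X(t_1)$. This adds at most $\int|u|\Phi(-|u|\sqrt{t_1})\,du=1/(2t_1)$ to the risk.

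We precede this test by a screening phase of length $t_0\le1$. Screening stops and reports the sign of $X(t)$ at the first $t\in(0,t_0]$ with $|X(t)|\ge t^{1/4}$. If this does not occur, the test is applied to the increments after $t_0$.

The variable $\Xi=\sup_{0<t\le1}|B(t)|/t^{2/5}$ has all moments. In particular, screening takes positive time. Since
$$t^{1/4}+|u|t\ge t^{2/5}\max\big(|u|^{1/5},\,t_0^{-3/20}\big)\qquad\text{for }t\le t_0,$$
a wrong answer during screening requires $\Xi\ge\max(|u|^{1/5},t_0^{-3/20})$. Screening errors thus add at most $\mathbb E[\Xi^{10};\,\Xi\ge t_0^{-3/20}]$ to the integrated risk. Screening time adds at most
$$\int_0^{t_0}\!\!\int\mathbb P_u\big(|X(t)|<t^{1/4}\big)\,du\,dt=8t_0^{1/4}.$$
After screening, drifts with $|u|>a$ add at most
$$\int_{|u|>a}(|u|+t_1)\,\mathbb P_u\big(|X(t_0)|\le t_0^{1/4}\big)\,du.$$

Choose $t_0$ small and $t_1$ large, and then take any sufficiently large $a$. The risk over the whole line is then at most $K_a+\varepsilon$. This proves $K<\infty$ and $K_a\to K$. Finally,
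$$e(u)\le\mathbb P(\Xi^5\ge|u|)+\mathbb P_u\big(|X(t_0)|\le t_0^{1/4}\big),$$
so $|u|e(u)$ is bounded. ∎

### B.2. The risk of TEAk

We first prepare the lower bounds. Fix any policy, and let $N_i$ be its final sample counts. Let $\mathcal M$ be the symmetric difference between its selection and $S_k(\boldsymbol\theta)$. Let $Q_i$ be the $k$th largest mean among the items other than $i$, so that $i\in S_k(\boldsymbol\theta)$ exactly when $\theta_i>Q_i$.

Put $\Delta_i=|\theta_i-Q_i|$ and $\Delta=\theta_{[k]}-\theta_{[k+1]}=\min_i\Delta_i$. Measuring each mean from the midpoint of this gap gives
$$\mathrm{OC}=\sum_{i\in\mathcal M}\Big(\Delta_i-\frac\Delta2\Big)\ge\frac12\sum_{i\in\mathcal M}\Delta_i.\tag{8}$$
The midpoint is $1$-central, and $\Delta\le r$ implies $M(r)\ge1$. Lemma 2(ii) therefore gives
$$|\{i:\Delta_i\le r\}|\le8M(r).\tag{9}$$

Condition on the policy's randomization and on the means and entire observation streams of all items other than $i$. Then $Q_i$ is fixed, $\theta_i$ still has density $f_i$, and the policy is a sequential test of the sign of $\theta_i-Q_i$. Under the scaling (4) with $q=Q_i$, we have $\Delta_i=\delta_i|u_i|$ and $\lambda N_i=\delta_i\zeta$. By (3),
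$$\mathbb E\big[\Delta_i\mathbf 1\{i\in\mathcal M,\ \Delta_i\le a\delta_i\}\big]+\lambda\,\mathbb EN_i\ \ge\ \delta_i^2K_a\,\mathbb E\min_{|x-Q_i|\le a\delta_i}f_i(x).\tag{10}$$
Since $\min(k,I-k)\ge I/\Lambda$, Markov's inequality gives $\mathbb P(|Q_i|\le C)\ge1/2$.

Suppose also that $N_i\le n$ always, where $n\ge1$, and put $r=n^{-1/2}$. For $x\in[r/2,r]$, the divergence between $n$ observations at means $Q_i+x$ and $Q_i-x$ is at most $2\Lambda$. The Bretagnolle–Huber inequality, integrated over $x$, gives
$$\mathbb P\big(i\in\mathcal M,\ r/2\le\Delta_i\le r\big)\ge cr.\tag{11}$$
For a nonadaptive allocation, (8) and (11) give a risk of at least $c\sum_i1/(N_i+1)\ge cI^2/(T+I)$, as stated in §4.3.

**Proof of Theorem 1.** Take $a=1$ and $\lambda\le1$ in (10), and sum over $i$. With (8), this gives $2R^*+\lambda T\ge c_2I\lambda^{2/3}$ for a constant $c_2\le1$. The choice $\lambda^{1/3}=c_2I/(2T)$ yields $R^*\ge cI^3/T^2$. Taking $n=T$ in (11) yields $R^*\ge cI/T$.

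For the upper bound, if $T<3200\Lambda^2I$, then $\mathrm{OC}\le\sum_i|\theta_i|$ suffices. Otherwise apply Proposition 1. The final selection is optimal given all the data, so its risk is at most that of $S_k(\boldsymbol\mu(\tau))$. By (1),
$$R^{\mathrm{TEAk}}(T)\le\mathbb E\,G_\tau(q^*(\tau))\le CI\delta_0^2\le C\left(\frac{I^3}{T^2}+\frac IT\right).$$
Multiplying $T$ by $C'$ divides the right-hand side by at least $C'$, which gives the last claim. ∎

**Proof of Corollary 1.** Let $r=T^{-1/2}$ and $Y=|\{i\in\mathcal M:\Delta_i\le r\}|$. By (11), $\mathbb EY\ge cIr$. By (9) and Lemma 2(i), $\mathbb EY^2\le C(Ir+(Ir)^2)$. Hence $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge c\min(1,Ir)$.

For the upper bound we may assume $T\ge I^2$. An incorrect selection costs at least $\Delta$, so its probability under TEAk is at most $\mathbb P(\Delta\le r)+R^{\mathrm{TEAk}}(T)/r\le CIr$. ∎

### B.3. The optimal constant

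We work along the sequence in Theorem 2, and put $\delta=I/T\to0$ and $b=I\delta\to\infty$. Then $b\delta=I^3/T^2$ and $T^{-1/2}=\sqrt b/I$. In this subsection, constants may also depend on $\varepsilon$, $a$, and the chosen test. We use three observations.

**(a)** Near $q_0$, the function $\mathbb E\nu(q)$ has slope at most $-cI$, and $\nu(q)$ has variance at most $I$. By Chebyshev's inequality and monotonicity of $\nu$, any random point $q$ with $\nu(q)-k=O_p(\sqrt I)$ satisfies $q-q_0=O_p(I^{-1/2})$. This applies to $\theta_{[k]}$ and $\theta_{[k+1]}$.

**(b)** We have $\Delta=O_p(1/I)$. Indeed, $\Delta$ is the length of $\{q:\nu(q)=k\}$. By the Kolmogorov–Rogozin inequality, the part of this set within $x/\sqrt I$ of $q_0$ has expected length at most $Cx/I$. The claim follows from (a).

**(c)** Suppose $Z$ is, conditionally on some information, a sum of independent variables in $[0,C]$, with conditional mean $\bar Z$. Chebyshev's inequality gives $Z-\bar Z=O_p(\bar Z^{1/2})$. Consequently, if $y\to\infty$ and either $Z$ or $\bar Z$ is $O_p(y)$, then $Z-\bar Z=O_p(\sqrt y)$.

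The next lemma lets us treat the learned threshold as if it were deterministic.

**Lemma 5 (Averaging at a data-dependent threshold).** *Let $\hat q$ be a random multiple of $T^{-1/2}$ with $\nu(\hat q)-k=O_p(\sqrt b)$. Let $g\ge0$ be bounded and integrable, and let $\delta_i\asymp\delta$ and $a_i\in[0,C]$ be deterministic. Then*
$$\sum_ia_i\,g\Big(\frac{\theta_i-\hat q}{\delta_i}\Big)=\Big(\int g\Big)\sum_ia_i\delta_if_i(q_0)+o_p(b).$$

**Proof.** Fix $x\ge1$ and $\xi>0$. By (a), it suffices to work on the event that $|\hat q-q_0|\le x/\sqrt I$ and $|\nu(\hat q)-k|\le x\sqrt b$. There are at most $3x\sqrt{I/b}$ grid points in this range. Fix one such point $q$, and write $u_i=(\theta_i-q)/\delta_i$.

Let $Z$ be the part of the sum that comes from items with $|\theta_i-q|\le1$. The remainder is at most
$$Z'=\sum_{i:\,|\theta_i-q|>1}a_i\big(g(u_i)+g(-u_i)\big).$$
The densities $f_i$ are uniformly bounded and Lipschitz. By dominated convergence, uniformly in $q$, the mean of $Z$ is the stated main term plus $o(b)$, and the mean of $Z'$ is $o(b)$. Both variances are $O(b)$. Let $F_q$ be the event that $Z$ differs from the main term by more than $\xi b$ or that $Z'>\xi b$. Then $\mathbb P(F_q)=O(1/b)$.

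Condition on all distances $|\theta_i-q|$ and on the means within distance $1$ of $q$. This determines $F_q$. Items at a distance in $(1,2]$ still lie above $q$ independently, with probabilities in $[c,1-c]$. There are at least $cI$ such items, except with probability $e^{-cI}$. The Kolmogorov–Rogozin inequality therefore gives
$$\mathbb P\big(F_q,\ |\nu(q)-k|\le x\sqrt b\big)\le\mathbb P(F_q)\,Cx\sqrt{b/I}+e^{-cI}.$$
The sum of these probabilities over the grid points is $O(1/b)+o(1)$, which tends to zero. ∎

**Proof of Theorem 2.** *Lower bound.* Fix $a$, take $\lambda^{1/3}=2K\rho/(3T)$, and let $r=a\max_i\delta_i\asymp\delta$. By (8) and (9),
$$\mathrm{OC}\ge\sum_i\Delta_i\mathbf 1\{i\in\mathcal M,\ \Delta_i\le a\delta_i\}-8M(r)\min(\Delta,r).$$
The $L^2$ norm of $M(r)$ is $O(b)$, and by (b) that of $\min(\Delta,r)$ is $o(\delta)$. The last term thus has mean $o(b\delta)$. Each $Q_i$ equals $\theta_{[k]}$ or $\theta_{[k+1]}$, so summing (10) and using (a) gives
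$$R^*\ge K_a\lambda^{2/3}\rho-\lambda T-o(b\delta)=\Big(K_a-\frac{2K}3\Big)\frac{4K^2\rho^3}{9T^2}-o(b\delta).$$
Letting $a\to\infty$ and using Lemma 4 gives the lower bound in (5).

*The first stage of Algorithm 1.* Write $q^*=q^*(\tau)$ and $S=S_k(\boldsymbol\mu(\tau))$. By Proposition 1(i) and (iii), $G_\tau(q^*)/(b\delta)$ is uniformly integrable and $\nu(q^*)-k=O_p(\sqrt b)$.

Lemma 2 with $r=T^{-1/2}$ shows that $|\nu(\hat q)-\nu(q^*)|=O_p(\sqrt b)$. Thus Lemma 5 applies to $\hat q$. By (c), the posterior mean of this count is also $O_p(\sqrt b)$. The formula for $G_\tau'$ in (1) then gives
$$G_\tau(\hat q)\le G_\tau(q^*)+T^{-1/2}\,O_p(\sqrt b)=O_p(b\delta).\tag{12}$$

*The tests.* Imagine running every test to completion. Let $U$ be the number of samples needed, and let $\mathcal A$ be the set of items declared to be above $\hat q$. Given $\mathcal H_\tau$ and $\boldsymbol\theta$, the tests are independent. We apply Lemma 5 and (c) four times.

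1. Take $g(u)=\mathbb E_u\zeta$ and $a_i=\delta^2\sigma_i^2/\delta_i^2$. This gives $U\le I+\lambda^{-1/3}\rho\beta+o_p(T)=(1-3\varepsilon)T+o_p(T)$.

2. Take $g(u)=e(u)\mathbf 1\{u>0\}$ and $g(u)=e(u)\mathbf 1\{u<0\}$. These have equal integrals, so the numbers of false rejections and false acceptances differ by $o_p(b)$. Hence $|\mathcal A|-k=o_p(b)$.

3. Take $g=\min(e,1-e)$. Its integral is positive, because boundedness of $\zeta$ and symmetry imply $e(u)\to1/2$ as $u\to0$. Item $i$ lies in $\mathcal A\triangle S$ with conditional probability at least $g(u_i)$. Hence $|\mathcal A\triangle S|\ge2c_3b$ with probability tending to one, for some $c_3>0$.

4. Take $g(u)=|u|e(u)$ and $a_i=\delta_i/\delta$, and apply (c) given $\mathcal H_\tau$ alone. This gives
$$\mathbb E_\tau\sum_i\ell_i(\mathcal A,\hat q)=\lambda^{2/3}\rho\alpha+o_p(b\delta).\tag{13}$$

*A selection of the right size.* For a deterministic sequence $\xi\to0$, define
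$$E=\Big\{U\le(1-\varepsilon)T,\ \ \big||\mathcal A|-k\big|\le\xi b,\ \ |\mathcal A\triangle S|\ge c_3b\Big\}.$$
Define $E^+$ in the same way with the stricter bounds $(1-2\varepsilon)T$, $\xi b-1$, and $c_3b+1$. If $\xi$ decreases slowly enough, then $\mathbb P(E^+)\to1$.

Off $E$, set $\hat S=S$. On $E$, all tests finish within the budget. If $|\mathcal A|\ge k$, obtain $\hat S$ by removing from $\mathcal A$ a uniformly random set of $|\mathcal A|-k$ items of $\mathcal A\setminus S$. Otherwise, add a uniformly random set of $k-|\mathcal A|$ items of $S\setminus\mathcal A$. In both cases $|\hat S|=k$, and each item reverts to its status in $S$ with probability at most $2\xi/c_3$. The set $\hat S$ can be computed from the observed data. By (1),
$$\mathbb E_\tau\mathrm{OC}(\hat S)\le\mathbb E_\tau\sum_i\ell_i(\mathcal A,\hat q)+\frac{2\xi}{c_3}G_\tau(\hat q)+\sum_i\mathbb E_\tau\big[\ell_i(S,\hat q)\mathbf 1_{E^c}\big].$$

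To bound the last sum, replace $\theta_i$ and its test by an independent copy given $\mathcal H_\tau$. This changes $U$ by $O(\delta^{-2})=o(T)$, and it changes $|\mathcal A|$ and $|\mathcal A\triangle S|$ by at most one. So if $E$ fails, then $E^+$ fails for the resampled system, which is conditionally independent of $\theta_i$. The last sum is therefore at most $G_\tau(\hat q)\big(1-\mathbb P_\tau(E^+)\big)$. Combining this with (12) and (13),
$$\mathbb E_\tau\mathrm{OC}(\hat S)\le\lambda^{2/3}\rho\alpha+o_p(b\delta).$$

*Conclusion.* Algorithm 1 makes the optimal final selection. Its risk given $\mathcal H_\tau$ is therefore at most the smaller of $\mathbb E_\tau\mathrm{OC}(\hat S)$ and $G_\tau(q^*)$. By uniform integrability, its risk is at most
$$\lambda^{2/3}\rho\alpha+o(b\delta)=\frac{\alpha\beta^2\rho^3}{(1-3\varepsilon)^2T^2}+o(b\delta).$$
The arithmetic–geometric mean inequality gives $\alpha\beta^2\le\frac4{27}(\alpha+\beta)^3\le\frac4{27}(K+\varepsilon)^3$. With the lower bound, this proves (ii). Letting $\varepsilon\to0$ proves (i). ∎

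### B.4. Pair-balancing rules

**Proof of Theorem 3.** Constants here may depend on $\varepsilon$ and $\omega$. Let $\bar T=I^{2-\varepsilon}$. Let $\mu_{i,n}$ and $s_{i,n}$ be the posterior mean and standard deviation of item $i$ after $n$ observations. We use three events, each of probability tending to one as $I\to\infty$.

*The boundary stays in a bounded range.* By Doob's maximal inequality, there is a constant $A$ such that
$$\mathbb P\Big(\max\big(|\theta_i|,\ \sup_n|\mu_{i,n}|\big)>A\Big)\le\frac1{2\Lambda}$$
for every $i$. With probability tending to one, fewer than $I/\Lambda$ items exceed this bound. Then $\theta_{[k]}\le A$, and $-A\le\mu_{[k+1]}\le\mu_{[k]}\le A$ in every round.

*Some pair is always unresolved.* Let $W_n$ be a standard Gaussian random walk. Consider the event $\{|W_1|\le x\}$ and the events
$$\Big\{\max_{2^l\le n\le2^{l+1}}|W_n-W_{2^l}|\le x2^{l/2}\Big\},\qquad0\le l\le\log_2\bar T.$$
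They are independent, and each has probability at least $1-x^{-2}$ by Kolmogorov's inequality. Choose $x$ so that $1-x^{-2}\ge2^{-\varepsilon/8}$. Then, with probability at least $I^{-\varepsilon/4}/2$, we have $|W_n|\le5x\sqrt n$ for all $n\le\bar T$.

Cover $[-A,A]$ by $O(I)$ intervals of length $\bar T^{-1/2}$. A given item has its mean in a given interval, and its standardized noise sums $W_n$ obey this bound, with probability at least $cI^{-1+\varepsilon/4}$. By independence across items and a union bound, every interval contains such an item with probability tending to one. For that item,
$$\mu_{i,n}-\theta_i=s_{i,n}^2\Big(\frac{m_i-\theta_i}{v_i}+\frac{W_n}{\sigma_i}\Big),$$
so $|\mu_{i,n}-\theta_i|\le Cs_{i,n}$ for all $n\le\bar T$. Also $s_{i,n}\ge c\bar T^{-1/2}$. Hence there is a constant $Z$ such that, in every round, the intervals $(\mu_i-Zs_i,\ \mu_i+Zs_i)$ cover $[-A,A]$.

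Suppose all pairs had $Z_{ij}>\sqrt2Z$ in some round. Then $\mu_i-Zs_i>\mu_j+Zs_j$ for all $i\in S_k(\boldsymbol\mu)$ and $j\notin S_k(\boldsymbol\mu)$. Some point of $[\mu_{[k+1]},\mu_{[k]}]$ would be uncovered, which is a contradiction. So $\min Z_{ij}\le\sqrt2Z$ in every round.

*Good items are abandoned.* Put $A'=A+\omega(1+\sqrt2Z)\sqrt{2\Lambda}$. An item whose posterior mean is below $-A'$ is outside $S_k(\boldsymbol\mu)$, and all of its pairs have $Z_{ij}>\omega(1+\sqrt2Z)$. If this happens at the end of the warm-up, the item is never sampled again and is not selected.

Since $1\le n_0\le\Lambda$, the pair $(\theta_i,\mu_{i,n_0})$ is a nondegenerate Gaussian vector with parameters in a compact set. Thus $\mathbb P(\theta_i>A+1,\ \mu_{i,n_0}<-A')\ge c$, independently across items. With probability tending to one, at least $cI/2$ items have this property. Each of them belongs to $S_k(\boldsymbol\theta)$, is not selected, and has $\Delta_i\ge1$. By (8), the opportunity cost is at least $cI/4$ with probability tending to one. ∎
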